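# Override-Proof Ensemble Learning: $\log\log T$ Bits of Confidence Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed ensemble, local learners observe private features of a common instance and send predictions to an ensemble learner that sees no features. Tekin, Yoon and van der Schaar showed how to match the best local oracle on average. That guarantee allows the ensemble to be far worse than a specialist on exactly the cases that the specialist recognizes. We ask for an ensemble that is as accurate as *every* local oracle, *conditionally on that oracle's own features*, so that no learner gains by overriding it. Suppose that each prediction carries one of $k$ confidence grades. If the learners are told whether the ensemble was right, the minimax gain from overriding is $T^{(\alpha+d)/(2\alpha+d)}+Te^{-\Theta(k)}$, up to constants and a factor $\sqrt{\log T}$ in the first term. Here $\alpha$ is the smoothness and $d$ is the largest local dimension. If they are told only the label, the second term becomes $Tk^{-\alpha/d}$. With one feedback bit, therefore, $\log_2\log T+O(1)$ bits of confidence give the per-instance guarantee at the learning rate of a single learner. That many bits are necessary, even when the distribution is known and the learners may converse before each prediction.

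## I. Introduction

Many decisions rest on data that no single party holds. A radiologist, a pathologist and a geneticist examine the same patient, and a coordinator merges their opinions without seeing their records. Each specialist can ask: given what I know about this patient, is the merged opinion at least as reliable as my own best opinion? If it is not, the specialist has good reason to override it.

Tekin, Yoon and van der Schaar [1] studied this architecture with bandit algorithms as the *local learners* (LLs) and Hedge as the *ensemble learner* (EL). One of their stated aims is to provide confidence guarantees for the issued predictions. Their per-instance bound [1, Corollary 1] concerns the LLs only. For the EL they bound the average loss against the single best local oracle [1, Theorem 3]. Their contextual variant conditions only on features that the EL itself observes.

A per-instance bound for the EL faces two obstacles. The EL must be accurate conditionally on variables that it never sees. It must also meet this requirement for all LLs at once, although they disagree. Centralized multi-group learning [2]–[7] handles the second obstacle by giving the aggregator the group memberships. Here that means disclosing each local instance at the resolution used for learning, which takes order $\log T$ bits.

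We show that exponentially fewer bits suffice, and determine their number up to an additive constant. The useful notion of confidence is a *stake*, which records how badly the ensemble has done, relative to the LL, on similar instances. Our contributions are as follows.

- We propose *Staked Bandits* (SB), which uses $\lceil\log_2(MT^2)\rceil+2$ grades with $M$ LLs. Its accuracy is close to that of each local oracle at every time step and on every local instance, at that LL's own learning rate.
- We construct one smooth distribution on which every protocol with $k$ grades leaves a gain of $Te^{-O(k)}$ from overriding. Thus no finite confidence scale gives sublinear regret.
- We determine the minimax regret for every $k$, with and without feedback from the EL. One feedback bit reduces the required confidence from order $\log T$ bits to $\log_2\log T+O(1)$ bits.
- For adaptively chosen data and no shared randomness, we show that the requirement is $2\log_2\log T+O(1)$ bits.

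## II. Problem Description

We use the data model of [1]. There are $M\ge2$ LLs and $T\ge2$ time steps. At step $t$, LL $i$ observes $X_i(t)\in\mathcal X_i=[0,1]^{d_i}$, whose distribution is $\mu_i$. The label $Y(t)$ lies in a finite set $\mathcal Y$. LL $i$ has a finite set $\mathcal F_i$ of prediction rules, and $\mathcal F$ is the disjoint union of these sets. Rule $f$ predicts $\hat Y_f(t)$ and has reward $R_f(t)=\mathrm I(\hat Y_f(t)=Y(t))$, where $\mathrm I$ is the indicator function.

The tuples $(\boldsymbol X(t),Y(t),\{\hat Y_f(t)\}_{f\in\mathcal F})$ are i.i.d., and the instances of different LLs may be dependent. Conditioning on $X_i=x$ refers to a fixed regular conditional distribution. For $f\in\mathcal F_i$, let
$$\pi_f(x)=\mathrm E[R_f\mid X_i=x],\qquad \pi_i^*(x)=\max_{f\in\mathcal F_i}\pi_f(x).$$
*Local oracle* (LO) $i$ uses the best rule for each $x$, so its accuracy is $\pi_i^*(x)$.

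In a *protocol with $k$ grades*, each step proceeds as follows.

1. Each LL observes its instance, activates one of its rules, and sees that rule's prediction $\hat h_i(t)$.
2. The LLs simultaneously send the EL a label and one of $k$ symbols, called a *grade*.
3. The EL predicts $\hat Y(t)$, and $Y(t)$ is revealed to everyone.

Let $V_i(t)=\mathrm I(\hat h_i(t)=Y(t))$ and $R_{\rm EL}(t)=\mathrm I(\hat Y(t)=Y(t))$. A protocol has *feedback* if the bit $R_{\rm EL}(t)$ is also revealed to the LLs. Unless stated otherwise, the parties may share random numbers that are independent of the data. The system of [1] has $k=1$ and no feedback.

Fix $L>0$ and $\alpha\in(0,1]$. A function $q$ is called *Hölder* if $|q(x)-q(x')|\le L\|x-x'\|^\alpha$.

**Assumption 1.** Every $\pi_f$ is Hölder.

**Assumption 2.** For every $i$ and every measurable $F:\prod_{j\ne i}\mathcal X_j\to\mathcal F$, the function $x\mapsto\mathrm E[R_{F(\boldsymbol X_{-i})}\mid X_i=x]$ is Hölder.

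Assumption 1 is that of [1], and it suffices for guarantees conditional on a small cell around the instance. Assumption 2 extends it to rules selected using the other LLs' instances, and lets us pass from cells to points. It holds, for example, when the conditional law of $(\boldsymbol X_{-i},\{R_f\})$ given $X_i=x$ is Hölder in total variation.

## III. Performance Metrics: Override Regret

The *deficit* of the EL at instance $x$ of LL $i$ is
$$\Delta_{i,t}(x)=\pi_i^*(x)-\Pr\big(\hat Y(t)=Y(t)\mid X_i(t)=x\big).$$
The probability averages over the past data and the randomization of the protocol. If LO $i$ replaces the EL's prediction by its own whenever $X_i(t)\in A$, its expected gain is
$$\mathrm{Reg}_i(A,T)=\sum_{t=1}^T\int_A\Delta_{i,t}\,d\mu_i .$$
The *override regret* is
$$\mathrm{OReg}(T)=\max_i\ \sup_{A\subseteq\mathcal X_i\text{ measurable}}\mathrm{Reg}_i(A,T).$$
The expected regret of the EL in [1] is $\max_i\mathrm{Reg}_i(\mathcal X_i,T)$, which is at most $\mathrm{OReg}(T)$. Section VIII shows that the two criteria can separate an almost useless ensemble from an almost perfect one.

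For arbitrary data sequences we use the realized quantities
$$S_{i,A}(t)=\sum_{s\le t}\mathrm I(X_i(s)\in A)\big(V_i(s)-R_{\rm EL}(s)\big),\qquad n_{i,A}(t)=\sum_{s\le t}\mathrm I(X_i(s)\in A).$$

## IV. A Staking Algorithm for the LLs

Each LL holds a finite family $\mathcal A_i$ of subsets of $\mathcal X_i$, which it need not disclose. Fix $\delta\in(0,1/2]$ and put
$$J=\lceil\log_2T\rceil,\qquad \ell=\lceil\log_2(MT/\delta)\rceil,\qquad G_i=\ln(2M|\mathcal A_i|J/\delta).$$

> **Staking algorithm for LL $i$**
>
> Initialize accounts $W_{i,A,j}=1/(M|\mathcal A_i|J)$ for $A\in\mathcal A_i$ and $1\le j\le J$. At step $t$:
>
> 1. Compute the stake $\lambda_i=\sum_{A\ni X_i(t)}\sum_j2^{-j}W_{i,A,j}$, and set $s_i=MT\lambda_i$.
> 2. Send $\hat h_i(t)$. If $1\le s_i<2^\ell$, attach the grade that encodes $s_i$ (Lemma 1). Otherwise attach the grade "abstain".
> 3. After the feedback, multiply $W_{i,A,j}$ by $1+2^{-j}(V_i(t)-R_{\rm EL}(t))$ for all $A\ni X_i(t)$ and all $j$.

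The update is the Prod-type rule of [8], [9], applied to specialists [2], [3]. An LL can run it from its own observations and the feedback bit.

## V. A Race Algorithm for the EL

The EL should follow each LL with probability proportional to its stake. This probability is nonlinear in the stakes, so even unbiased rounding of the stakes biases it, and the bias accumulates over time. We therefore let each LL transmit a sample from a distribution that depends on its stake.

**Lemma 1.** With shared randomness, any $s\in[1,2^\ell)$ can be encoded by one of $\ell+1$ grades, so that the receiver obtains a random variable $\zeta$ that is exactly exponential with rate $s$.

*Proof.* We apply Wilson's layered multishift coupling [10] to the logarithm of a unit exponential. Its density $\rho(z)=\exp(z-e^z)$ increases up to $\rho(0)=1/e$ and then decreases. For $\theta\in(0,1/e)$, define $a(\theta)<0<b(\theta)$ by
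$$\rho(a(\theta))=\theta,\qquad \rho(b(\theta))=1/e-\theta,$$
and let $w=b-a$. One of $\theta$ and $1/e-\theta$ is at most $1/(2e)$, while $\rho(\pm\ln2)>1/(2e)$. Hence $w\ge\ln2$.

For each $z$, the set $\{\theta:a(\theta)\le z<b(\theta)\}$ has measure $\rho(z)$. So $w$ is a probability density. If $\theta$ has this density, a uniform point of $[a(\theta),b(\theta))$ has density $\rho$.

The parties share such a $\theta$ and an independent $U$, uniform on $[0,1)$. The sender transmits
$$j=\lfloor(\ln s)/w+U\rfloor\in\{0,\dots,\ell\},$$
and the receiver outputs $\zeta=\exp(a+w(U-j))$. Then $\ln(s\zeta)=a+w\cdot\mathrm{frac}((\ln s)/w+U)$, which is uniform on $[a,b)$ given $\theta$. Thus $s\zeta$ is a unit exponential. ∎

> **Race algorithm for the EL**
>
> Decode $\zeta_i$ for each LL that did not abstain, using fresh, independent randomness for each LL. Output the prediction of the LL with the smallest $\zeta_i$. If all LLs abstain, follow LL 1.

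Among the LLs that do not abstain, the winning probabilities are exactly proportional to the stakes. The protocol uses $\ell+2$ grades.

SB combines the two algorithms with the following choices.

- We take $\delta=1/T$, and let $\mathcal A_i$ be the partition of $\mathcal X_i$ into $m_i^{d_i}$ equal cubes, called cells.
- In each cell, LL $i$ selects its rules with a separate copy of anytime Exp3. With $K$ rules, Exp3 has pseudo-regret at most $2\sqrt{nK\ln K}$ after any number $n$ of plays [11, Theorem 3.1].
- At the start of step $t$, with probability $1/t$, all LLs reset their accounts and their copies of Exp3. One shared coin decides this, as in reservoir sampling.

The resets convert cumulative guarantees into guarantees for each individual step.

## VI. Analysis of the Regret

The first result makes no statistical assumption and treats the local predictions as black boxes.

**Theorem 1. Bound for arbitrary sequences.** Run the staking and race algorithms without resets. The instances, local predictions and label of each step may be chosen in any way before that step's race randomness is drawn. With probability at least $1-\delta$,
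$$S_{i,A}(t)\le3\sqrt{G_i\,n_{i,A}(t)}\qquad\text{for all } i,\ A\in\mathcal A_i,\ t\le T.$$

*Proof.* See Appendix A.

Next we give the ensemble counterpart of [1, Corollary 1]. Let
$$\nu_i=L(\sqrt{d_i}/m_i)^\alpha,\qquad B_i=2\sqrt{|\mathcal F_i|\ln|\mathcal F_i|}+4\sqrt{G_i}.$$

**Theorem 2. Confidence bound for the EL.** Under Assumption 1, SB satisfies
$$\Pr\big(\hat Y(t)=Y(t)\mid X_i(t)\in p\big)\ \ge\ \sup_{x\in p}\pi_i^*(x)-\nu_i-\frac{B_i}{\sqrt{t\mu_i(p)}}\tag{1}$$
for every $t\le T$, every $i$ and every cell $p$ with $\mu_i(p)>0$. Under Assumption 2, for every $x\in p$,
$$\Delta_{i,t}(x)\le2\nu_i+\frac{B_i}{\sqrt{t\mu_i(p)}},\tag{2}$$
and consequently
$$\sup_A\mathrm{Reg}_i(A,t)\le2\nu_it+2B_i\sqrt{m_i^{d_i}t}.\tag{3}$$

*Proof.* See Appendix B.

With $m_i=\lceil T^{1/(2\alpha+d_i)}\rceil$, bound (3) is $O(T^{(\alpha+d_i)/(2\alpha+d_i)}\sqrt{\log(MT)})$. This is the rate obtained in [1] for LL $i$ learning alone. The ensemble now attains it against all LOs and on all local sets simultaneously. The bound for LL $i$ does not involve the other LLs' dimensions.

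For the lower bounds, call a problem *standard* if $\mathcal Y=\{-1,+1\}$, each LL has the two constant rules, the instances are independent and uniform, and Assumption 2 holds. The experiments of [1] use the same rules.

**Theorem 3. No finite confidence scale suffices.** There is a single standard problem on which, for all $k$ and $T$, every protocol with $k$ grades has
$$\mathrm{OReg}(T)\ge\min(L,1)\,16^{-6k-1}\,T.$$
This holds even if the distribution is known and all past data are public. If the parties may instead converse interactively before each prediction, using at most $b$ bits in total, the bound holds with $6k$ replaced by $3\cdot2^b$.

*Proof.* See Appendix C.

In this problem, the LL with the rarer evidence tends to be right. To satisfy both LLs, the ensemble must compare rarities across many scales, and each additional scale requires additional grades.

**Theorem 4. Lower bound without feedback.** Let $d=\max_id_i$. For every protocol with $k$ grades and no feedback, there is a standard problem with $\mathrm{OReg}(T)\ge cTk^{-\alpha/d}$, where $c>0$ depends only on $L,\alpha,d$.

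*Proof.* See Appendix D.

Theorem 4 covers every confidence measure that an LL can compute from its own data, including its exact posterior probability and the width of its confidence interval.

Fix $M$, $L$, $\alpha$, the dimensions, and upper bounds (at least 2) on $|\mathcal Y|$ and $|\mathcal F_i|$. Let $\mathcal R_{\rm fb}(T,k)$ and $\mathcal R_{\rm no}(T,k)$ be the minimax override regret under Assumption 2, with and without feedback.

**Theorem 5. Minimax override regret.** Let $\gamma=(\alpha+d)/(2\alpha+d)$. There are constants $c,C>0$, depending only on the fixed parameters, such that for all $T\ge2$ and $k\ge1$,
$$c\big(T^\gamma+Te^{-Ck}\big)\le\mathcal R_{\rm fb}(T,k)\le C\big(T^\gamma\sqrt{\log T}+Te^{-ck}\big),$$
$$c\big(T^\gamma+Tk^{-\alpha/d}\big)\le\mathcal R_{\rm no}(T,k)\le C\big(T^\gamma\sqrt{\log T}+Tk^{-\alpha/d}\big).$$

*Proof.* See Appendix E.

With feedback, $\log_2\log T+O(1)$ bits per grade attain the optimal exponent $\gamma$. Any exponent below one requires $\log_2\log T-O(1)$ bits. Without feedback, regret $T^\gamma$ up to logarithmic factors requires $\frac{d}{2\alpha+d}\log_2T-O(\log\log T)$ bits. This is essentially the length of the cell index, so an LL can do no better than to disclose its cell.

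## VII. Extensions

**No shared randomness:** Theorem 1 uses shared random numbers that the data source cannot anticipate. Without them, the number of bits doubles.

**Theorem 6. Private randomness.** Consider protocols with feedback in which the parties have only independent private randomness.

(a) The conclusion of Theorem 1 can be achieved with $\ell^2+1$ grades and probability at least $1-2\delta$.

(b) Let $M=2$, let LL 1 always predict $+1$ and LL 2 always predict $-1$, and let each have $n=2k+1$ possible instances. For every protocol with $k$ grades, an adversary who sees the past messages and predictions can force
$$\max_{i,a}\mathrm E\,S_{i,\{a\}}(T)\ge\frac{Te^{-12\sqrt n}}{2n^3}.$$

*Proof.* See Appendix F.

For fixed $M$ and $\delta=1/T$, the guarantee of Theorem 1 therefore takes $\Theta(\log^2T)$ grades, that is, $2\log_2\log T+O(1)$ bits.

**Overriding after seeing the prediction:** A specialist may decide whether to override after hearing the ensemble's verdict. In binary problems this gains little.

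**Corollary 1.** Suppose that $\mathcal Y=\{-1,+1\}$, that $\mathcal F_i$ contains both constant rules, and that Assumption 2 holds. Under SB, every measurable $\psi:\mathcal X_i\times\mathcal Y\to\mathcal Y$ satisfies
$$\Pr\big(\psi(X_i(t),\hat Y(t))=Y(t)\big)-\Pr\big(\hat Y(t)=Y(t)\big)\le4\nu_i+2B_i\sqrt{m_i^{d_i}/t}.$$

*Proof.* Let $A_y=\{x:\psi(x,-y)=y\}$. Checking both values of $\hat Y$ gives
$$\mathrm I(\psi=Y)-\mathrm I(\hat Y=Y)=\sum_{y=\pm1}\mathrm I(X_i\in A_y)\big(\mathrm I(Y=y)-\mathrm I(\hat Y=Y)\big).$$
The term for $y$ has expectation at most $\int_{A_y}\Delta_{i,t}\,d\mu_i$. Now use (2) and $\sum_p\sqrt{\mu_i(p)}\le m_i^{d_i/2}$. ∎

**Keeping an existing fusion rule:** The EL can enter any fusion rule of the received labels, such as weighted majority or the Contextual Hedge of [1], as an additional learner with one set that contains every instance. Theorem 1 then holds with $M+1$ learners. The resulting ensemble keeps all its local bounds and, with probability $1-\delta$, makes at most $3\sqrt{G_{M+1}T}$ more errors than that rule.

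## VIII. Illustrative Results

**What the guarantee adds:** Let $Y$ be a uniform sign, and let an independent, uniformly chosen LL observe $(1+Y)/2$. All other LLs observe $1/2$. With constant rules, each LO has accuracy $\frac12+\frac1{2M}$. Anytime Hedge [1] can do no better, since it chooses whom to follow without regard to the current sample.

For $m_i\ge3$, apply (1) to the cells containing $0$ and $1$. The corresponding $2M$ events partition the sample space, so SB has accuracy at least $1-\max_i(\nu_i+B_i\sqrt{2M/t})$.

**Message size:** At the scale of the experiments in [1], where $M=3$ and $T=10^4$, SB uses 31 grades, or five bits. For $M=10^3$ and $T=10^9$ it uses seven bits. These numbers do not depend on the dimensions.

**What a fixed scale loses:** The loss in Theorem 3 is small when averaged over the population. On individual instances it can be large.

**Proposition 1.** For every $k$ and $\epsilon>0$, there is a finitely supported binary problem with two LLs and constant rules that has the following property. Under every protocol with $k$ grades and at every step $t$, some instance $x$ of positive probability, for some LL $i$, has $\Delta_{i,t}(x)\ge\frac12-\epsilon$.

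*Proof.* See Appendix C.

## IX. Related Works

**Specialists and multi-group learning:** Regret bounds on overlapping groups go back to [2], [3] and were developed for subgroup guarantees in [4]–[7]. There the aggregator knows which groups contain the instance. The form of the bound in Theorem 1 and its potential argument come from this literature and from [8], [9]. Our contribution is to determine the communication needed when the groups are private. To our knowledge, neither the $\log\log T$ upper bound nor the matching lower bounds were known.

**Combining confidence scores:** Donahue et al. [12] study when human–algorithm teams outperform their members and how the benefit is distributed. Peng, Garg and Kleinberg [13] show that a fixed deterministic combination of calibrated probabilities can be worse than every agent, unless it essentially always defers to one of them. They identify learning of joint behavior as a way out. Our lower bounds allow randomization and learning, and concern a stronger, conditional requirement.

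**Agreement and distributed prediction:** Agreement protocols [14], [15] exchange predictions over several rounds for each instance. Corollary 1 needs one simultaneous message, but conditions only on the final decision and the LL's own instance. Decentralized detection [16] and networked aggregation [17] target average error. Distributed experts problems [18], [19] spread the experts' losses across sites and compete with one best expert.

**Exact simulation:** Lemma 1 is an instance of Wilson's coupling [10], which has also been used to compress updates in federated learning [20]. Sampling through a race of exponentials is classical. Theorem 3 shows that their combination uses the optimal order of grades for our problem.

## X. Conclusion

An ensemble that sees no features can match every local oracle on that oracle's own instances, with no loss in the exponent of the learning rate. One feedback bit and $\log_2\log T+O(1)$ bits of confidence achieve this, and the latter number is optimal. We have not determined the constant in $e^{-\Theta(k)}$ or removed the factor $\sqrt{\log T}$. Theorem 2 averages over past data, and a version that holds conditionally on the past with high probability remains open.

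## Appendix A: Proof of Theorem 1

Let $\Phi_t$ be the sum of all accounts after step $t$. The accounts are positive, $\Phi_0=1$, and
$$\Phi_t-\Phi_{t-1}=\sum_i\lambda_i\big(V_i(t)-R_{\rm EL}(t)\big).\tag{4}$$
Let $\tau$ be the first time at which $\Phi_t\ge2/\delta$. For $t\le\tau$ we have $\lambda_i\le\Phi_{t-1}/2<1/\delta$, so $s_i<2^\ell$. An LL then abstains only if $\lambda_i<1/(MT)$, and the abstaining LLs contribute at most $1/T$ to (4).

Condition on the past and on the current instances, predictions and label. If the set $D$ of remaining LLs is nonempty, Lemma 1 gives
$$\mathrm E\,R_{\rm EL}(t)=\frac{\sum_{i\in D}\lambda_iV_i(t)}{\sum_{i\in D}\lambda_i}.$$
Their contribution to (4) therefore has conditional mean zero. Hence $\mathrm E\,\Phi_{\tau\wedge T}\le2$, and Markov's inequality gives $\Pr(\tau\le T)\le\delta$.

Suppose that $\tau>T$, so that every account stays below $2/\delta$. Write $S=S_{i,A}(t)$ and $n=n_{i,A}(t)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
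$$2^{-j}S-4^{-j}n\le G_i\qquad(1\le j\le J).$$
If $n\le4G_i$, then $S\le n\le2\sqrt{G_in}$. Otherwise $r=\sqrt{G_i/n}$ lies in $[2^{-J},1/2)$, because $G_i\ge1$. Choosing $j$ with $r\le2^{-j}<2r$ gives $S\le2^jG_i+2^{-j}n\le3\sqrt{G_in}$. ∎

## Appendix B: Proof of Theorem 2

Fix $i$ and $p$, and write $\mu=\mu_i(p)$ and $K=|\mathcal F_i|$. We may assume that $t\mu\ge1$, since (1) and (2) are otherwise trivial. Put $\bar\pi=\max_{f\in\mathcal F_i}\mathrm E[R_f\mid X_i\in p]$. Assumption 1 gives $\bar\pi\ge\sup_{x\in p}\pi_i^*(x)-\nu_i$.

*The run without resets.* Denote its expectation by $\mathrm E_0$. Given the arrival times in $p$, the reward vectors at those times are i.i.d. The Exp3 bound and Jensen's inequality give
$$\mathrm E_0\sum_{s\le t}\mathrm I(X_i(s)\in p)\big(\bar\pi-V_i(s)\big)\le2\sqrt{t\mu K\ln K}.$$
Theorem 1 with $\delta=1/T$ gives $\mathrm E_0S_{i,p}(t)\le3\sqrt{G_it\mu}+1\le4\sqrt{G_it\mu}$. Adding the two bounds and dividing by $t\mu$ yields
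$$\frac1t\sum_{s\le t}\mathrm E_0[R_{\rm EL}(s)\mid X_i(s)\in p]\ge\bar\pi-\frac{B_i}{\sqrt{t\mu}}.\tag{5}$$

*The resets.* The last reset up to step $t$ occurs at step $s$ with probability $\frac1s\prod_{j=s+1}^t(1-\frac1j)=\frac1t$. Given this event, step $t$ is distributed as step $t-s+1$ of the run without resets. The left side of (1) therefore equals the left side of (5). This proves (1).

*From cells to points.* Fix the past and all random numbers of step $t$, which are independent of the current sample. Each LL's selected rule and grade are then functions of its current cell. For $X_i(t)\in p$, the rule followed by the EL is thus $F(\boldsymbol X_{-i}(t))$, for a function $F$ that does not depend on the position of $X_i(t)$ within $p$.

By Assumption 2, the EL's accuracy given $X_i(t)=x$ varies by at most $\nu_i$ over $x\in p$. Averaging over the fixed variables preserves this property. Combined with (1), it gives (2).

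Finally, integrate (2) and sum over time. The bounds $\sum_p\sqrt{\mu_i(p)}\le m_i^{d_i/2}$ and $\sum_{s\le t}s^{-1/2}\le2\sqrt t$ give (3). ∎

## Appendix C: Proofs of Theorem 3 and Proposition 1

*Preliminaries.* Consider binary labels and constant rules. Let $\eta(\boldsymbol x)=\mathrm E[Y\mid\boldsymbol X=\boldsymbol x]$ and $g_t=\mathrm I(\hat Y(t)=+1)$. For independent instances, Assumption 2 holds whenever $\eta$ is Hölder in each $x_i$ separately.

The rule $+1$ gains $Y(t)(1-g_t)$ over the EL, and the rule $-1$ gains $-Y(t)g_t$. An LO is at least as accurate as either rule. With $\eta$ evaluated at $\boldsymbol X(t)$, it follows that
$$\mathrm{Reg}_i(A,T)\ge\sum_t\mathrm E[\mathrm I(X_i(t)\in A)\,\eta\,(1-g_t)],\tag{6}$$
$$\mathrm{Reg}_i(A,T)\ge-\sum_t\mathrm E[\mathrm I(X_i(t)\in A)\,\eta\,g_t].\tag{7}$$

*The problem.* Let $z_1,z_2$ be the first coordinates of $x_1,x_2$. For $a\ge1$, let $I_a=(2^{-a},2^{1-a}]$ and $\phi_a(z)=\mathrm{dist}(z,\mathbb R\setminus I_a)$. Each $\phi_a$ is 1-Lipschitz, is at most $1/4$, and has integral $w_a=4^{-a-1}$. Define
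$$\beta_a=4^{2a+1},\qquad\beta'_b=4^{2b},\qquad\sigma_{ab}=\begin{cases}+1,&a\ge b,\\-1,&a<b.\end{cases}$$
With $c_0=\min(L,1)$, set
$$\eta(\boldsymbol x)=c_0\sum_{a,b\ge1}\frac{\sigma_{ab}\,\phi_a(z_1)\phi_b(z_2)}{w_aw_b(\beta_a+\beta'_b)}.$$
Since $\beta_a+\beta_b'\ge4^{a+b+1}$, each denominator is at least $1/4$. The intervals are disjoint, so $|\eta|\le1/4$ and $\eta$ is $c_0$-Lipschitz in each of $z_1,z_2$. The problem is therefore standard.

*Reduction to a matrix.* At step $t$, fix the past, all random numbers, and the instances of LLs $3,\dots,M$. The set $\{(x_1,x_2):g_t=1\}$ is a disjoint union of at most $\kappa=2k$ product sets, one for each message of LL 1. For an interactive protocol the same holds with $\kappa$ equal to the bound on the number of transcripts [21]. Put $n=3\kappa$.

Draw independent points $\xi_a\in\mathcal X_1$ and $\xi'_b\in\mathcal X_2$ with densities $\phi_a(z_1)/w_a$ and $\phi_b(z_2)/w_b$, and let $g_{ab}=g_t(\xi_a,\xi'_b)$. Apply (6) to LL 1 and (7) to LL 2:
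$$\sum_{a\le n}\beta_a\mathrm{Reg}_1(\{z_1\in I_a\},T)+\sum_{b\le n}\beta'_b\mathrm{Reg}_2(\{z_2\in I_b\},T)\ge c_0\sum_t\mathrm E\,D_t,\tag{8}$$
where
$$D_t=\sum_{a,b\ge1}\sigma_{ab}\frac{\mathrm I(a\le n)\beta_a(1-g_{ab})-\mathrm I(b\le n)\beta'_bg_{ab}}{\beta_a+\beta'_b}.$$

Call $(a,b)$ an *error* if $g_{ab}\ne\mathrm I(a\ge b)$, and let
$$e_{ab}=\frac{\min(\beta_a,\beta'_b)}{\beta_a+\beta'_b}\le4^{-|2(a-b)+1|}.$$
For $a,b\le n$, the term of $D_t$ equals $\mathrm I((a,b)\text{ is an error})-e_{ab}$. If exactly one index exceeds $n$, the term lies in $[-e_{ab},0]$. If both do, it vanishes. Summing geometric series gives
$$\sum_{a\le n}\sum_{b\ge1}e_{ab}\le\frac{8n}{15},\qquad\sum_{b\le n<a}e_{ab}\le\sum_{j\ge1}j4^{-2j-1}=\frac4{225}.$$

*Counting errors.* We use the fooling-set argument for the greater-than function. Suppose that rows $a<a'$ of the leading $n\times n$ matrix contain no error. Then $g_{aa}=g_{a'a'}=1$ and $g_{aa'}=0$, so the two diagonal entries belong to different product sets. Hence at most $\kappa$ rows are free of errors, and
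$$D_t\ge n-\kappa-\frac{8n}{15}-\frac4{225}\ge\frac13.$$
The weights on the left of (8) sum to at most $16^{n+1}/3$. Thus $\mathrm{OReg}(T)\ge c_016^{-n-1}T$, which proves Theorem 3. ∎

*Proof of Proposition 1.* Give each LL $n$ instances, indexed by $a$ and $b$. Let $\beta_a=Q^{2a+1}$ and $\beta'_b=Q^{2b}$ with $Q>1$. Put $\omega_{ab}=1/|a-b+\frac12|$ and $\Omega=\sum_{a,b}\omega_{ab}$. Give $(a,b)$ probability proportional to $\omega_{ab}/(\beta_a+\beta'_b)$, and let $Y=\sigma_{ab}$.

Average the deficits with weights proportional to $\beta_a\Pr(X_1=a)$ and $\beta'_b\Pr(X_2=b)$. The same calculation as above, now with $e_{ab}\le1/Q$, bounds this average below by
$$\frac1\Omega\,\mathrm E\sum_{a,b}\omega_{ab}\mathrm I((a,b)\text{ is an error})-\frac1Q.$$
The sum inside the expectation equals
$$\sum_{a\ge b}\omega_{ab}-\sum_{a,b}\frac{g_{ab}}{a-b+1/2}.$$
Its first term is at least $\Omega/2$. By Hilbert's inequality, the matrix $(1/(a-b+\frac12))$ has operator norm at most $\pi$. This matrix is the classical witness for triangular truncation [22]. Each of the at most $2k$ product sets thus contributes at most $\pi n$ to the second term.

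The average deficit is therefore at least $\frac12-2k\pi n/\Omega-1/Q$. Since $\Omega/n\to\infty$, it suffices to take $n$ and $Q$ large. ∎

## Appendix D: Proof of Theorem 4

Assume that $d_1=d$, and divide $\mathcal X_1$ into $N=m^d$ equal cubes. Let $\phi(x_1)$ be the $\alpha$th power of the distance from $x_1$ to the boundary of its cube. Then
$$\phi\le m^{-\alpha},\qquad\mathrm E\,\phi\ge2^{-d}(4m)^{-\alpha}.\tag{9}$$
Give each cube $p$ an independent uniform sign $u_p$, and let $u(x_1)$ be the sign of the cube containing $x_1$. The functions $\phi$ and $u\phi$ have $\alpha$-Hölder constants at most 1 and 2.

Let $z$ be the first coordinate of $x_2$, put $c_1=\min(L,1)/5$, and define
$$\eta(\boldsymbol x)=c_1\phi(x_1)\,|z-\tfrac12|\cdot\begin{cases}3+2u(x_1),&z>\frac12,\\-1-2u(x_1),&z\le\frac12.\end{cases}$$
Every choice of signs gives a standard problem. Moreover, $\mathrm E[Y\mid X_1]=c_1\phi(X_1)/4$ for every choice. Without feedback, everything that LL 1 observes is therefore independent of the signs.

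Let $\tilde{\mathrm E}$ denote integration over the current instances, with density proportional to $\phi(x_1)|z-\frac12|\mathrm I(z\le\frac12)$. Put $H=c_1\mathrm E\phi/8$. Apply (6) to $A_1=\{u=-1\}$, discarding the nonnegative contribution from $z>\frac12$, and apply (7) to $A_2=\{z\le\frac12\}$. This gives
$$\begin{aligned}2\,\mathrm{Reg}_1(A_1,T)+\mathrm{Reg}_2(A_2,T)&\ge H\sum_t\mathrm E\,\tilde{\mathrm E}\big[(1-u)(1-g_t)+(1+2u)g_t\big]\\&=H\sum_t\mathrm E\,\tilde{\mathrm E}\big[1-u+3ug_t\big].\end{aligned}\tag{10}$$

Given the past and the random numbers, the message of LL 1 is a function $\chi(x_1)$ with at most $2k$ values. The random function $\chi$ is independent of the signs. Let $q_{pj}=\tilde{\mathrm E}\,\mathrm I(x_1\in p,\ \chi(x_1)=j)$, so that $\sum_jq_{pj}=1/N$.

Under $\tilde{\mathrm E}$, the instance $x_1$ is independent of the others, and $g_t$ depends on it only through $\chi$. Hence $|\tilde{\mathrm E}[ug_t]|\le\sum_j|\sum_pu_pq_{pj}|$. Given $\chi$, the mean of the right side over the signs is at most
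$$\sum_j\Big(\sum_pq_{pj}^2\Big)^{1/2}\le\Big(2k\sum_{p,j}q_{pj}^2\Big)^{1/2}\le\sqrt{2k/N}.$$
Take $m=\lceil(72k)^{1/d}\rceil$, so that this is at most $1/6$. The term $\tilde{\mathrm E}u$ has mean zero, so the right side of (10) has mean at least $HT/2$. Some choice of signs therefore gives $\mathrm{OReg}(T)\ge HT/6$, and (9) completes the proof. ∎

## Appendix E: Proof of Theorem 5

*Upper bound with feedback.* Let $T_0=\lfloor(2^{k-2}/M)^{1/2}\rfloor$. For any horizon between $2$ and $T_0$, SB uses at most $k$ grades. If $T_0\ge T$, apply (3) with $m_i=\lceil T^{1/(2\alpha+d_i)}\rceil$. If $T_0<2$, then $k$ is bounded by a constant and the trivial bound $T$ suffices.

Otherwise, run independent copies of SB, tuned to horizon $T_0$, on at most $2T/T_0$ consecutive blocks. By (3), the override regret is $O(T\,T_0^{\gamma-1}\sqrt{\log T_0})$. This is $O(Te^{-ck})$ because $\gamma<1$.

*Upper bound without feedback.* Take $m_i=\min\{\lceil T^{1/(2\alpha+d_i)}\rceil,\lfloor k^{1/d_i}\rfloor\}$, and let each LL send its cell index as its grade. The EL then has all the information needed to maintain the accounts and simulate the race itself. The predictions have the same law as under SB, so (3) gives the bound.

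*Lower bounds.* Theorems 3 and 4 give the terms involving $k$. The term $T^\gamma$ follows from the usual Assouad argument [23], which we include for completeness.

Use $u$, $\phi$ and $c_1$ from Appendix D, now with $m=\lceil T^{1/(2\alpha+d)}\rceil$ and $\eta=c_1u\phi$. This is a standard problem, and
$$\mathrm{Reg}_1(\mathcal X_1,T)=c_1\sum_t\mathrm E\big[\phi(X_1(t))\,\mathrm I(\hat Y(t)\ne u(X_1(t)))\big].$$
For two sign vectors that differ in one cube, the Kullback–Leibler divergence between the laws of all past data is at most $4c_1^2Tm^{-2\alpha-d}\le4/25$. By Pinsker's inequality, their total variation distance is below $1/2$. Averaged over the signs, any prediction thus differs from $u(X_1(t))$ with probability at least $1/4$, given the current instances. By (9), the average regret is at least $c_1T\,\mathrm E\phi/4=\Omega(T^\gamma)$.

The larger of two lower bounds is at least half their sum, which completes the proof. ∎

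## Appendix F: Proof of Theorem 6

*(a)* To encode $s\in[1,2^\ell)$, find $j\in\{1,\dots,\ell\}$ with $2^{j-1}\le s<2^j$. Privately draw a geometric variable $K\in\{1,2,\dots\}$ with success probability $s2^{-j}\ge1/2$, and send $(j,\min(K,\ell))$. The EL adds that many independent exponentials of rate $2^j$.

Without truncation, this geometric sum is exactly exponential with rate $s$, so the proof of Theorem 1 applies. The probability that any truncation occurs is at most $MT2^{-\ell}\le\delta$.

*(b)* We construct a deterministic adversary, step by step. The event that a given history of messages and predictions occurs is a product event in the three private random sources. These sources are therefore independent given the history.

Let $g_{ab}$ be the conditional probability that the EL predicts $+1$ if the next instances are $a$ and $b$. By independence, $g$ is a sum of at most $2k$ rank-one matrices, one for each message of LL 1. Since $n=2k+1$, it is singular.

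Put $\beta_a=e^{-a/\sqrt n}$ for $1\le a\le n$, and $D_{ab}=\beta_a-(\beta_a+\beta_b)g_{ab}$. We claim that
$$\max_{a,b}|D_{ab}|\ge n^{-2}e^{-12\sqrt n}.\tag{11}$$
The geometric spacing of the $\beta_a$ follows Newman's work on rational approximation [24].

Define $C_{ab}=1/(\beta_a+\beta_b)$ and $E_{ab}=D_{ab}/(\beta_a(\beta_a+\beta_b))$. Then $C-E=(g_{ab}/\beta_a)$ is singular, so $\|C^{-1}\|_\infty\|E\|_\infty\ge1$ in the maximum row-sum norm. The inversion formula for Cauchy matrices [25] gives
$$(C^{-1})_{ab}=\frac{4\beta_a\beta_bP_aP_b}{\beta_a+\beta_b},\qquad P_a=\prod_{j\ne a}\frac{\beta_a+\beta_j}{\beta_a-\beta_j}.$$
Moreover,
$$\ln|P_a|\le2\sum_{j\ge1}\ln\coth\frac{j}{2\sqrt n}\le2\sqrt n\int_0^\infty\ln\coth\frac v2\,dv=\frac{\pi^2\sqrt n}{2}.$$
Hence $\|C^{-1}\|_\infty\le2ne^{\pi^2\sqrt n}$, while $\|E\|_\infty\le\frac n2e^{2\sqrt n}\max|D_{ab}|$. Since $\pi^2+2<12$, this proves (11).

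The adversary chooses a pair that maximizes $|D_{ab}|$, and the label $\mathrm{sign}(D_{ab})$. The conditional expected increment of $\sum_a\beta_a(S_{1,\{a\}}+S_{2,\{a\}})$ is then exactly $|D_{ab}|$. This sum has $2n$ terms, each with weight at most one, so (11) gives the result. ∎
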